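# Better Now Than Later: With Higher-Order Cuts, Every Productive Proof of a Horn Goal Can Be Guarded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coinductive calculus needs a side condition that excludes vicious circles. The sequent calculus CLJ of Komendantskaya, Rozplokhas and Basold has a syntactic one: a coinduction hypothesis may be used only under a program clause. Other systems use a later modality, or ask only that the proof term be productive. We show that the three conditions prove the same closed atoms from every finite Horn program, provided that cut formulae may quantify over terms of all simple types, as CLJ permits. The main step eliminates the later modality: for such goals, the logic iFOL$_\triangleright$ is conservative over CLJ, and one use of the cofix rule suffices. As a consequence we obtain a Greibach normal form for higher-order recursion schemes. Every scheme whose tree has no undefined node is equivalent to one in which each rule begins with a terminal. The new scheme has λ-abstractions in its arguments and may have higher order.

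## 1 Introduction

Coinductive proof systems let us assume the formula that we are trying to prove:

$$\frac{\Gamma,\varphi\vdash\varphi}{\Gamma\vdash\varphi}$$

Without a restriction, this rule proves everything. Three kinds of restriction have been studied for Horn clause theories.

- *Syntactic guardedness* (Coquand 1994) makes the hypothesis available only after a program clause has been applied. It is used in corecursive resolution (Fu et al. 2016), in coinductive uniform proofs (Basold et al. 2019) and in CLJ (Komendantskaya et al. 2020).
- *Modal guardedness* (Nakano 2000) weakens the hypothesis to $\triangleright\varphi$, read "later $\varphi$". Lemmas can then pass guards to one another. It is used in the logic iFOL$_\triangleright$ of Basold et al. (2019).
- *Productivity* accepts any recursive proof term whose unfolding is a possibly infinite tree of clause applications with no undefined node (Fu 2017).

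Komendantskaya et al. (2020) proved that CLJ does not admit cut elimination, and proposed to find cut formulae by theory exploration. This raises a question about the reach of their proposal. Suppose that exploration fails on a goal that has a productive proof. Is the heuristic at fault, or does the guard of CLJ exclude every proof? Basold et al. (2019) translate syntactically guarded proofs into iFOL$_\triangleright$, but we know of no translation in the opposite direction.

We give one. Every closed atom provable in iFOL$_\triangleright$ is provable in CLJ (Theorem 5.1). Together with an adaptation of an argument of Kobayashi and Ong (2009), this shows that the three conditions prove the same closed atoms (Theorem 6.1). The infinite tree of clause applications can be preserved as well (Theorem 6.2). Our cut formulae quantify over higher-order terms, even when the program and the given proof are first-order.

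Three illustrations show what is involved.

**An Unguarded Proof.** Consider the program

$$\kappa_1:\forall x\,y.\ p(x,y)\to p(s\,x,y)\qquad\qquad \kappa_2:\forall y.\ p(s\,y,s\,y)\to p(0,y).$$

The goal $p(0,0)$ has the irregular derivation $\kappa_2\ \kappa_1\kappa_2\ \kappa_1\kappa_1\kappa_2\cdots$. It follows from the lemma

$$F:\ \forall x.\ \big(\forall y.\ p(s\,y,s\,y)\to p(x,y)\big)\to p(x,x).$$

With term arguments omitted, the proof of the goal is $F\,\kappa_2$, where $F\,g=g\,(F\,(\kappa_1\circ g))$. No clause stands above the recursive call, so CLJ rejects this proof. It is productive because every $g$ that is ever passed to $F$ begins with a clause. In this example one can move $\kappa_2$ out of $g$ by hand. In general, the guard may be supplied by a higher-order argument that is itself recursive and borrows its own guards from elsewhere.

**Where the Difficulty Lies.** CLJ can define a formula $\Box A$ which says that $A$ is available under any clause. It behaves much like $\triangleright A$. However, $\triangleright A\wedge\triangleright B$ gives $\triangleright(A\wedge B)$, whereas the evident argument from $\Box A\wedge\Box B$ applies two clauses and gives only $\Box\Box(A\wedge B)$. A productive proof can unfold unboundedly many recursive calls between one clause and the next, so a direct translation runs out of clauses. We reorganise the proof so that a bounded number of boxes always suffices.

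**Beyond Logic Programs.** If the only atom is a propositional letter, a recursive proof is a higher-order recursion scheme whose terminals are the clause names. Our result then extends the normal form of Greibach (1965), classical for first-order schemes (Courcelle 1983), to schemes of every order, with λ-abstractions allowed in the rules.

## 2 Background: Horn Clause Theories and Three Guard Conditions

We use the language of Komendantskaya et al. (2020). Terms are simply typed λ-terms over a base type $\iota$, built from variables, function symbols and closed guarded fixpoint terms. We treat the fixpoint terms as constants and assume that $\iota$ has a closed term. Convertible terms and formulae are identified. Quantifiers range over terms of any simple type, and never over predicates.

Up to and including Theorem 6.1, we need only that conversion is a congruence that contains β and is closed under substitution. Further inhabited base types, constants and conversion rules may therefore be added.

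A formula is *plain* if it is built from atoms by $\wedge$, $\to$ and $\forall$. These are the coinduction hypotheses of CLJ. In a plain formula, the empty conjunction stands for a fixed closed tautology. We write $\vdash_i$ for intuitionistic derivability. A *program* $P$ is a finite non-empty list of named closed Horn clauses

$$\kappa:\ \forall\vec v.\ B_1\wedge\dots\wedge B_k\to B_0\qquad(k\ge 0),$$

where for $k=0$ the clause is $\forall\vec v.\,B_0$. The body may contain variables that do not occur in the head.

**Definition 2.1 (CLJ).** A sequent has the form $\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi$. The three contexts hold the program, ordinary assumptions and coinduction hypotheses. The calculus has the intuitionistic right rules for $\wedge,\to,\forall,\exists$. It has structural rules and left rules for $\wedge,\to,\forall$ on $\Gamma_T$ and $\Gamma_A$. Axioms may use only $\Gamma_T\cup\Gamma_A$. Cut and the right rule for $\to$ put their new assumption into $\Gamma_A$. Only two rules change $\Gamma_C$:

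$$\frac{\Gamma_T+\Gamma_A+\Gamma_C,\varphi\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ \text{Cofix}
\qquad
\frac{\Gamma_T,\psi+\Gamma_A+\Gamma_C\vdash\varphi\qquad\Gamma_T+\Gamma_A,\Gamma_C+\emptyset\vdash\xi}{\Gamma_T,\xi\to\psi+\Gamma_A+\Gamma_C\vdash\varphi}\ {\to}\text{L-T}$$

CLJ *proves* $\varphi$ from $P$ if it derives $P+\emptyset+\emptyset\vdash\varphi$.

**Definition 2.2 (iFOL$_\triangleright$).** This logic extends intuitionistic logic for $\top,\wedge,\vee,\to,\forall,\exists$ by a modality $\triangleright$, the axioms

$$A\to\triangleright A\qquad\qquad\triangleright(A\to B)\to\triangleright A\to\triangleright B,$$

and the Löb rule, which infers $\Gamma\vdash A$ from $\Gamma,\triangleright A\vdash A$. The *guarded version* of a clause is $\forall\vec v.\ \triangleright B_1\wedge\dots\wedge\triangleright B_k\to B_0$. We write $P\vdash_\triangleright A$ if $A$ follows from the guarded versions of the clauses of $P$.

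For the third condition we use natural deduction proof terms for $\to$ and $\forall$. A clause name $\kappa$ is a constant of the curried type $\forall\vec v.\ B_1\to\dots\to B_k\to B_0$.

**Definition 2.3 (Recursive Proofs).** A *recursive proof* of a closed atom $G$ is a finite set of equations $F=M_F$. Each name $F$ has a closed $(\to,\forall)$-formula $A_F$, and $M_F$ is a closed proof term of $A_F$ in which all the names may occur. A distinguished name $F_0$ has $A_{F_0}=G$.

*Erasure*, written $|\cdot|$, deletes quantifiers, term abstractions and term arguments, and replaces atoms by a base type $o$. The erased equations form a higher-order recursion scheme. The *tree* of the proof is the tree of clause names obtained from $F_0$ by unfolding the equations and β-reducing. A node is undefined if no clause name ever appears there.

The proof is *productive* if no node is undefined. It is in *Greibach form* if every $M_F$ consists of abstractions followed by a fully applied clause name.

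A proof in Greibach form is productive. Indeed, the β-normal form of a closed erased term of type $o$ begins with a clause name or with some $F$. In the second case, one unfolding exposes a clause name. Its arguments are again closed terms of type $o$.

## 3 A Modality Definable in CLJ

Fix a program $P$. For a plain formula $A$, put

$$\Box A\ :=\ \bigwedge_{\kappa\in P}\ \forall\vec v.\ (A\to B_1)\to\dots\to(A\to B_k)\to B_0,$$

where $\vec v$ and the $B_i$ are those of $\kappa$, and $\vec v$ is not free in $A$. Two laws are immediate:

$$\text{(U)}\quad P\vdash_i A\to\Box A\qquad\qquad\text{(M)}\quad \vdash_i(A\to A')\to\Box A\to\Box A'.$$

**Definition 3.1 (Invariant).** An *invariant* for a closed atom $G$ is a closed plain formula $C$ such that $P\vdash_i\Box C\to C$ and $P\vdash_i C\to G$.

**Lemma 3.1.** *If $G$ has an invariant, then it has a CLJ proof with one use of Cofix, and a recursive proof in Greibach form.*

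*Proof.* First we derive $P+\emptyset+C\vdash\Box C$. The right rules reduce each conjunct to the goal $B_0$ under the assumptions $C\to B_i$. Instantiate a copy of $\kappa$. If $k=0$, we have an axiom. Otherwise apply $\to$L-T. In its right premise $C$ is available, so every $B_i$ follows.

Cut-free intuitionistic proofs of plain sequents are CLJ proofs that make no use of coinduction hypotheses. A cut on $\Box C$ therefore gives $P+\emptyset+C\vdash C$. Apply Cofix, and cut on $C$ to obtain $G$.

For the second claim, curry $C$ into an equivalent conjunction of closed $(\to,\forall)$-formulae $C_1,\dots,C_m$. Let $D_\kappa$ be the conjunct of $\Box C$ for $\kappa$, with $C\to B_i$ written as $C_1\to\dots\to C_m\to B_i$. Conjunction is conservative over the $(\to,\forall)$-fragment. Hence there are closed proof terms $N_j:C_j$ and $N_0:G$ over the clause names and new names $F_\kappa:D_\kappa$. Put

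$$F_\kappa=\lambda\vec v.\,\lambda f_1\dots f_k.\ \kappa\,\vec v\ (f_1N_1\cdots N_m)\cdots(f_kN_1\cdots N_m).$$

After β-normalisation and at most one unfolding, $N_0$ begins with a clause name. Take this term as the right-hand side of $F_0$. ∎

The next lemma follows the translation of coinductive uniform proofs by Basold et al. (2019).

**Lemma 3.2.** *If CLJ proves $\varphi$ from $P$, then $P\vdash_\triangleright\varphi$.*

*Proof.* Throughout the proof, $\Gamma_T$ consists of atoms and of partly or fully instantiated clauses. Let $\Gamma_T^g$ consist of their guarded versions, which imply the originals. Read a sequent as $\Gamma_T^g,\Gamma_A,\triangleright\Gamma_C\vdash\varphi$. Then Cofix becomes the Löb rule.

The right premise of $\to$L-T gives $\Gamma_T^g,\Gamma_A,\Gamma_C\vdash\xi$. The two modal axioms turn this into $\Gamma_T^g,\Gamma_A,\triangleright\Gamma_C\vdash\triangleright\xi$, so the guarded clause applies. The other rules are intuitionistically valid. ∎

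## 4 Keeping the Number of Boxes Bounded

This section develops a calculus in which no proof costs more than a fixed number $K$ of boxes, and which is closed under substitution and abstraction. It rests on three ideas.

**Idea 1: Hypotheses carry debts.** A hypothesis with debt $d$ yields its conclusion under $d$ boxes. One of these boxes stands in front of the whole hypothesis, where an invariant can supply it.

**Idea 2: New debts are measured in smaller units.** Abstraction creates hypotheses that need boxes of their own. If all the debts involved are multiples of $2u$, any gap between a cost and its allowance is at least $2u$. We give half of this amount to the new hypothesis and leave the rest for later abstractions.

**Idea 3: Time is recorded outside the formulae.** Each $\triangleright$ becomes an increase of a numerical stamp. Stamps do not affect the meaning of a hypothesis. They will show that the terms in the invariant do not depend on themselves.

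Fix $n\ge0$, and put $K=2^n$ and $u_j=2^{n-j}$ for $0\le j\le n$. The numbers $0,\dots,n$ are called *levels*.

**Definition 4.1 (Debts).** A *debt* is an integer $d$ with $1\le d\le K$. Its *rank* $\operatorname{rk}d$ is the least $j$ such that $u_j$ divides $d$. Its *stem* is $\operatorname{st}d=d-u_{\operatorname{rk}d}$. Its *level* $\operatorname{lv}d$ is the least $j$ such that $u_j$ divides $\operatorname{st}d$.

Thus the stem is obtained by deleting the lowest non-zero binary digit, and $\operatorname{lv}d\le\operatorname{rk}d$.

**Definition 4.2 (Telescopes).** A *telescope* is a finite list of declarations. Each has a *stamp* $\tau\in\mathbb N$ and is of one of three kinds:

- a *term declaration* $y@\tau$, where $y$ is a typed term variable;
- a *static declaration* $S@\tau$, where $S$ is a plain formula;
- a *dynamic declaration* $x:_d(\Delta\Rightarrow H)@\tau$, where $d$ is a debt, $H$ is a conjunction of atoms, and $\Delta$ is a telescope whose dynamic declarations have rank below $\operatorname{rk}d$.

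The rank of a dynamic declaration is that of its debt. A term declaration binds its variable in the rest of the telescope, and those of $\Delta$ also bind in $H$. Undeclared term variables are *parameters* and have stamp $0$. We require that the formula $S$ or $H$ of a declaration with stamp $\tau$ has only free variables of stamp at most $\tau$.

The declarations *of* a telescope are those at its top level. A telescope is *over* $\Gamma$ if it may use the term variables of $\Gamma$. We rename declared variables apart without comment. We write $\Delta+k$ for the result of adding $k$ to all stamps in $\Delta$, including the nested ones.

For a plain formula $A$, the plain formula $\Pi\Gamma.A$ is obtained by prefixing to $A$, in the order of $\Gamma$:

- $\forall y$ for a term declaration;
- the premise $S$ for a static declaration;
- the premise $\Box(\Pi\Delta.\,\Box^{d-1}H)$ for a dynamic declaration.

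We call $\Pi\Delta.\,\Box^{d-1}H$ the *core* of the dynamic declaration. We write $\Gamma\vdash_P A$ for $P\vdash_i\Pi\Gamma.A$. We write $\Gamma\vdash^\tau S$ if $S$ follows intuitionistically from the static declarations of $\Gamma$ with stamp at most $\tau$.

**Definition 4.3 (Instances and Certificates).** The two notions are defined by simultaneous induction. Let $\Theta$ be a telescope over $\Gamma$ and $\ell$ a level. An *$\ell$-instance $\sigma$ of $\Theta$ in $\Gamma$* provides:

1. for each $y@\tau$ of $\Theta$, a term $\sigma(y)$ whose free variables have stamp at most $\tau$ in $\Gamma$; we write $A\sigma$ for the substitution of these terms into $A$;
2. for each $S@\tau$ of $\Theta$, a derivation of $\Gamma\vdash^\tau S\sigma$;
3. for each $x:_d(\Delta\Rightarrow H)@\tau$ of $\Theta$, a certificate $\sigma(x)$ of $H\sigma$ in $\Gamma,\Delta\sigma$ at $(\tau,\max(\ell,\operatorname{lv}d))$ that fits $d$.

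Let $H$ be a conjunction of atoms whose free variables have stamp at most $\tau$. A *certificate of $H$ in $\Gamma$ at $(\tau,\ell)$* has one of two forms.

- $\mathsf{direct}(e)$, where $e\ge0$ is a multiple of $u_\ell$ and $\Gamma\vdash_P\Box^eH$. It *fits* $d'$ if $e<d'$.
- $\mathsf{call}(x,\rho)$, where the *head* $x:_d(\Delta\Rightarrow H')@\tau_0$ is a declaration of $\Gamma$ with $\tau_0\le\tau$ and $\operatorname{lv}d\le\ell$, and $\rho$ is a $\max(\ell,\operatorname{rk}d)$-instance in $\Gamma$ of the telescope
$$\Delta+(\tau-\tau_0),\ (H'\to H)@\tau.$$
It *fits* $d'$ if $d\le d'$ and $\operatorname{rk}d\ge\operatorname{rk}d'$.

We write $\Gamma\Vdash\Theta$ if $\Theta$ has a $0$-instance in $\Gamma$.

The conditions on ranks have a consequence that we use repeatedly:

$(\ast)$ *If the certificate $\sigma(x)$ in clause 3 is a call, its head is declared in $\Gamma$ and not in $\Delta\sigma$.*

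**Lemma 4.1 (Structural Properties).**

1. *Instances and certificates are preserved by inserting declarations into the context, by raising the level, and by replacing parameters with terms over parameters.*
2. *A certificate in $\Gamma,\Delta$ at $(\tau,\ell)$ yields one in $\Gamma,(\Delta+k)$ at $(\tau+k,\ell)$. An $\ell$-instance of $\Theta$ in $\Gamma,\Delta$ yields one of $\Theta+k$ in $\Gamma,(\Delta+k)$.*
3. *If $\Theta$ is a segment of $\Gamma$, then for all $k$ and $\ell$, a copy of $\Theta+k$ has an $\ell$-instance $\mathrm{id}$ in $\Gamma$ that sends each term variable to its original.*

*The operations in 1 and 2 do not change which debts a certificate fits.*

*Proof.* Parts 1 and 2 are inductions on Definition 4.3. In part 2, the telescope that a call must instantiate is shifted by $k$, whether its head is in $\Gamma$ or in $\Delta$. Part 3 is an induction on nesting, which sends a dynamic declaration $x$ to $\mathsf{call}(x,\mathrm{id})$. The additional static declaration in this call has the form $H\to H$. ∎

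**Lemma 4.2 (Soundness).**

1. *If $\sigma$ is an instance of $\Theta$ in $\Gamma$, then $\Gamma\vdash_P(\Pi\Theta.A)\to A\sigma$ for every plain $A$.*
2. *If $\mathsf{call}(x,\rho)$ is a certificate of $H$ in $\Gamma$, and $x$ has debt $d$ and core $R$, then $\Gamma\vdash_PR\to\Box^{d-1}H$. Hence $\Gamma\vdash_P\Box^dH$.*

*Proof.* We use simultaneous induction. For part 2, apply part 1 to $\rho$. Then $R$ implies $\Box^{d-1}H'\rho$, and we have $H'\rho\to H$. Law (M) gives the first claim. It also gives the second, since $\Box R$ is a hypothesis of $\Gamma$.

For part 1, we must prove $\Box(\Pi\Delta\sigma.\,\Box^{d-1}H\sigma)$ in $\Gamma$ for each dynamic declaration $x:_d(\Delta\Rightarrow H)$ of $\Theta$. If $\sigma(x)=\mathsf{direct}(e)$, then $e\le d-1$ and (U) suffices.

Otherwise $\sigma(x)$ calls a head with some core $R$ and debt at most $d$. By $(\ast)$, $R$ mentions no variable of $\Delta\sigma$. Part 2 and (U) therefore give $\Gamma\vdash_PR\to\Pi\Delta\sigma.\,\Box^{d-1}H\sigma$. Apply (M) to the hypothesis $\Box R$. ∎

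The next proof is a hereditary substitution in the sense of Watkins et al. (2002).

**Lemma 4.3 (Substitution).** *Let $\sigma$ be an $\ell$-instance of $\Delta$ in $\Gamma$, and let $\ell'\ge\ell$.*

1. *A certificate of $H$ in $\Gamma,\Delta,\Gamma'$ at $(\tau,\ell')$ yields one of $H\sigma$ in $\Gamma,\Gamma'\sigma$ at $(\tau,\ell')$. The new certificate fits every debt that the old one fits.*
2. *An $\ell'$-instance $\rho$ of $\Theta$ in $\Gamma,\Delta,\Gamma'$ yields one of $\Theta\sigma$ in $\Gamma,\Gamma'\sigma$, with the terms $\rho(y)\sigma$.*

*In particular, $\Vdash$ is transitive on telescopes over parameters.*

*Proof.* We use induction on the largest rank in $\Delta$, with an inner induction on the certificate or instance. Substitution by $\sigma$ respects stamps, so clauses 1 and 2 of Definition 4.3 are preserved. Clause 3, and calls whose head is outside $\Delta$, follow from the inner hypothesis. Direct certificates are covered by Lemma 4.2.

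It remains to treat $\mathsf{call}(x,\rho)$ with $x:_d(\Delta_x\Rightarrow H_x)@\tau_0$ in $\Delta$. Put $\Delta'=\Delta_x\sigma+(\tau-\tau_0)$. The inner hypothesis turns $\rho$ into a $\max(\ell',\operatorname{rk}d)$-instance $\rho'$ of $\Delta'$ in $\Gamma,\Gamma'\sigma$ such that

$$\Gamma,\Gamma'\sigma\vdash^\tau H_x\sigma\rho'\to H\sigma.\tag{1}$$

We have $\max(\ell,\operatorname{lv}d)\le\ell'$. By Lemma 4.1, $\sigma(x)$ therefore yields a certificate $c$ of $H_x\sigma$ in $\Gamma,\Gamma'\sigma,\Delta'$ at $(\tau,\ell')$ that fits $d$.

If $c=\mathsf{direct}(e)$, then Lemma 4.2, (1) and (M) show that $\mathsf{direct}(e)$ certifies $H\sigma$.

Otherwise $c=\mathsf{call}(h,\pi)$, and $h$ is in $\Gamma$ by $(\ast)$. Its debt $d_h$ has $\operatorname{rk}d_h\ge\operatorname{rk}d$, so the level of $\pi$ is at least that of $\rho'$. All ranks in $\Delta'$ are below $\operatorname{rk}d$. By the outer hypothesis, we can substitute $\rho'$ into $\pi$. Composing the last static component of the result with (1) gives a call of $h$ that certifies $H\sigma$.

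In both cases the new certificate fits $d$. It therefore fits every $d'$ with $d\le d'$ and $\operatorname{rk}d\ge\operatorname{rk}d'$. ∎

We now turn to abstraction. From $\Gamma,\Delta\Vdash\Theta$ we want to obtain $\Gamma\Vdash\Xi$ and $\Xi,\Delta\Vdash\Theta$, with $\Xi$ drawn from a finite set. We shall keep a bounded initial part of the certificates and replace the rest by new hypotheses. The part that we keep may call hypotheses of $\Gamma$, so $\Xi$ needs generic copies of them.

**Definition 4.4 (Frames).** The *frame* of a dynamic declaration is obtained by forgetting variable names and the arguments of all atoms, and by recording stamps relative to the stamp of the declaration.

The *generic telescope* of a frame at $\tau$ is formed as follows, provided that no stamp becomes negative. Give the declaration the stamp $\tau$. Restore each forgotten argument as $q\,\vec z$, with a fresh variable $q$. If the argument lies in a formula with stamp $\tau'$, declare $q@\tau'$, and let $\vec z$ list the variables in scope that are bound inside the declaration, omitting those with stamp above $\tau'$. The telescope consists of the declarations of the variables $q$, followed by the restored declaration.

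If $\Gamma$ has a declaration $x$ with this frame and with stamp $\tau_0\le\tau$, then the generic telescope has a $0$-instance in $\Gamma$. It sends $q$ to $\lambda\vec z.\,t$, where $t$ is the forgotten argument, and it uses the certificate $\mathsf{call}(x,\mathrm{id})$. This substitution turns the restored declaration into that of $x$, shifted by $\tau-\tau_0$.

**Definition 4.5 (Abstraction).** Fix a level $r\ge1$ and a finite set $\mathcal D$ of frames. The following nondeterministic procedure appends declarations to a global telescope $\Xi$.

The procedure $\mathrm{Fill}(\Omega,\Theta,\ell)$ takes a level $\ell<r$, a telescope $\Omega$ over $\Xi$, and a telescope $\Theta$ over $\Xi,\Omega$. All ranks in $\Omega$ and $\Theta$ are below $r$. It builds an $\ell$-instance $\sigma$ of $\Theta$ in $\Xi,\Omega$. It treats the declarations of $\Theta$ in order, first applying to each the substitution built so far. For a stamp $\tau$, let $\vec z$ and $S_1,\dots,S_m$ be the term variables and static formulae of $\Omega$ with stamp at most $\tau$.

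- For $y@\tau$, append $W@\tau$ with $W$ fresh, and put $\sigma(y)=W\vec z$.
- For $S@\tau$, append $(\forall\vec z.\ S_1\to\dots\to S_m\to S)@\tau$.
- For $x:_{d'}(\Delta'\Rightarrow H)@\tau$, put $\Omega'=\Omega,\Delta'$ and $\ell'=\max(\ell,\operatorname{lv}d')$, and make one of two moves.

  **Stop.** Choose a multiple $e$ of $u_{\ell'}$ with $0\le e<d'$. Append $L:_{e+u_r}(\Omega'\Rightarrow H)@\tau$, and put $\sigma(x)=\mathsf{call}(L,\mathrm{id})$.

  **Continue.** Choose a declaration $h:_d(\Delta''\Rightarrow H')@\tau_0$. Either take it from $\Omega'$, with $\tau_0\le\tau$, or create it by appending the generic telescope at $\tau$ of a frame in $\mathcal D$. It must satisfy $\operatorname{lv}d\le\ell'$, $d\le d'$, $\operatorname{rk}d\ge\operatorname{rk}d'$, and
  $$\operatorname{rk}d<r\quad\text{and}\quad(\operatorname{rk}d>\ell'\ \text{ or }\ d=d').\tag{2}$$
  Run Fill on $\Omega'$, the telescope $\Delta''+(\tau-\tau_0),(H'\to H)@\tau$, and the level $\max(\ell',\operatorname{rk}d)$. With its result $\rho$, put $\sigma(x)=\mathsf{call}(h,\rho)$.

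We write $\mathrm{Abs}^{\mathcal D}_r(\Delta,\Theta)$ for the set of final values of $\Xi$, up to renaming, in runs of $\mathrm{Fill}(\Delta,\Theta,0)$ that start with $\Xi$ empty.

The first case is the operation of raising (Miller 1992). Together with the generic telescopes, it is where higher-order terms enter.

**Lemma 4.4 (Abstraction).** *Let $\Delta$ be a telescope over parameters and $\Theta$ one over $\Delta$, both with all ranks below $r$. Then $\mathrm{Abs}^{\mathcal D}_r(\Delta,\Theta)$ is finite and non-empty, and it commutes with substitution for parameters. Moreover:*

1. *Each of its members $\Xi$ satisfies $\Xi,\Delta\Vdash\Theta$.*
2. *Suppose that $\Gamma,\Delta\Vdash\Theta$, and that every dynamic declaration of $\Gamma$ with rank below $r$ has its frame in $\mathcal D$. Then $\Gamma\Vdash\Xi$ for some member $\Xi$.*

*Proof.* Consider a Continue move and a dynamic declaration treated by its recursive call. If $\operatorname{rk}d>\ell'$, the new value of $\ell'$ is larger. If $d=d'$, then $\ell'$ does not decrease and the new value of $\operatorname{rk}d'$ is smaller. Both numbers stay below $r$, so moves are nested to depth at most $r^2$. Each move has finitely many choices, and Stop with $e=0$ is always possible. Thus the set is finite and non-empty. No choice depends on the arguments of atoms, which gives the claim about substitution.

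For part 1, only Stop needs checking. Since $\ell'<r$, the number $e$ is a multiple of $2u_r$. Hence

$$\operatorname{rk}(e+u_r)=r,\qquad\operatorname{st}(e+u_r)=e,\qquad\operatorname{lv}(e+u_r)\le\ell'.\tag{3}$$

Both $e$ and $d'$ are multiples of $u_r$, so $e+u_r\le d'$. Thus $\mathsf{call}(L,\mathrm{id})$ is a certificate at $(\tau,\ell')$ that fits $d'$.

For part 2, we steer a run while building a $0$-instance $\gamma$ of $\Xi$ in $\Gamma$. Each invocation $\mathrm{Fill}(\Omega,\Theta,\ell)$ is guided by an $\ell$-instance $\pi$ of $\Theta\gamma$ in $\Gamma,\Omega\gamma$. We maintain $\sigma(y)\gamma=\pi(y)$ for the term variables already treated. The first guide is the given instance.

For a term declaration, put $\gamma(W)=\lambda\vec z.\,\pi(y)$. For a static declaration, take the derivation provided by $\pi$, discharge the $S_i\gamma$ and generalise over $\vec z$.

For a dynamic declaration, let $c=\pi(x)$. Suppose first that $c=\mathsf{call}(h,\rho)$ and that the debt of $h$ satisfies (2). If $h$ is declared in $\Omega'\gamma$, Continue with the corresponding declaration of $\Omega'$. If $h$ is declared in $\Gamma$, its frame is in $\mathcal D$. Continue with that frame, and extend $\gamma$ as described after Definition 4.4. In both cases $\rho$ guides the recursive call.

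Otherwise we Stop. We must choose $e$ and a certificate $\gamma(L)$ of $H\gamma$ in $\Gamma,\Omega'\gamma$, at $(\tau,\operatorname{lv}(e+u_r))$, that fits $e+u_r$. There are three cases.

- If $c=\mathsf{direct}(e)$, use this $e$ and put $\gamma(L)=c$. By (3), it is a certificate at the required level.
- Suppose that $c$ is a call with debt $d$ and $\operatorname{rk}d<r$. As (2) fails, $\operatorname{rk}d\le\ell'$ and $d<d'$. So $e=d$ is a legal choice. Put $\gamma(L)=\mathsf{direct}(d)$, using Lemma 4.2 and (3).
- Suppose that $c=\mathsf{call}(h,\rho)$ has debt $d$ and $\operatorname{rk}d\ge r$. Choose $e=\operatorname{st}d$, which is legal because $\operatorname{lv}d\le\ell'$ and $d\le d'$. Put $\gamma(L)=c$. By (3), the required level is $\operatorname{lv}d$. Lowering the level of $c$ from $\ell'$ to $\operatorname{lv}d$ is harmless, since $\rho$ has level $\operatorname{rk}d$ in either case. Finally, $d=e+u_{\operatorname{rk}d}\le e+u_r$, so $c$ fits. ∎

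**Example 4.1 (Iteration Does Not Accumulate Debt).** Let $K=4$, and ignore stamps and static declarations. Suppose that $x$ has debt $2$ and takes one argument $z$ of debt $4$. Abstract $\lambda z.\,x(x(\cdots(x\,z)))$, with at least two calls, over $x$ at $r=2$. The outer call has rank $1$ at level $0$, so it is kept. The second has rank $1$ at level $1$, so the procedure stops there. The result is $\lambda z.\,x(L\,x\,z)$, where $L$ has debt $3$, however many calls there were.

## 5 Proof of Later Elimination

**Theorem 5.1 (The later modality is eliminable).** *Let $P$ be a program and $G$ a closed atom. If $P\vdash_\triangleright G$, then $G$ has an invariant, which may quantify over terms of higher types. Hence CLJ proves $G$ from $P$ with one use of Cofix.*

The proof occupies this section. We first isolate the Löb rule. Each of its uses can be replaced by the assumption $L_A$, the universal closure of $(\triangleright A\to A)\to A$.

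The implication $\triangleright L_A\to L_A$ is provable without the Löb rule. Indeed, from $\triangleright A\to A$ we get $\triangleright(\triangleright A\to A)$. With $\triangleright L_A$ this gives $\triangleright A$, and hence $A$. So the conjunction $E$ of the assumptions $L_A$ is a closed formula with Löb-free derivations of

$$\triangleright E\vdash E\qquad\text{and}\qquad E\vdash G.\tag{4}$$

We present these derivations with one formula on each side of a sequent (Lambek and Scott 1986). The rules are identity, transitivity, the lattice rules for $\top,\wedge,\vee$, and the following, where $y$ is not free in $C$:

$$(A\to B)\wedge A\vdash B\qquad\forall y.A\vdash A[t/y]\qquad A[t/y]\vdash\exists y.A$$

$$\frac{C\wedge A\vdash B}{C\vdash A\to B}\qquad\frac{C\vdash A}{C\vdash\forall y.A}\qquad\frac{A\vdash C}{\exists y.A\vdash C}\qquad\frac{A\vdash B}{\triangleright A\vdash\triangleright B}$$

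$$A\vdash\triangleright A\qquad\triangleright A\wedge\triangleright B\vdash\triangleright(A\wedge B)\qquad\triangleright B_1\wedge\dots\wedge\triangleright B_k\vdash B_0\quad(\kappa\in P).$$

Let $\mathcal F$ be the finite set of subformulae that occur in the two derivations. The *height* of a formula is the nesting depth of its connectives $\to$ and $\forall$. We apply Section 4 with $n$ the largest height in $\mathcal F$. To each formula $A$ of height at most $n$ we assign a finite non-empty set $[A]$ of telescopes, whose parameters are free variables of $A$.

**Atoms.** An atom is represented by the top $2K-1$ layers of a derivation. A *skeleton* is a finite tree of words, called positions. Each position $w$ of length at most $2K-2$ is labelled by a clause, and has one child $wi$ for each body atom of that clause. Positions of length $2K-1$ are unlabelled leaves. There are finitely many skeletons, and there is at least one.

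Fix a skeleton $T$ and an atom $A$. Write $B^w_0,B^w_1,\dots$ for the atoms of the clause at $w$, with fresh variables $\vec v_w$. Put $A_\epsilon=A$ and $A_{wi}=B^w_i$. Let $Q_{w,m}$ be the conjunction of the $A_{w'}$ over the positions $w'$ exactly $m$ steps below $w$. The telescope $\Theta_T(A)$ consists of:

- the declarations $\vec v_w@|w|$ and $(B^w_0\to A_w)@|w|$, for the labelled positions $w$ in order of length;
- then the declarations $x_w:_K(\emptyset\Rightarrow Q_{w,K})@(|w|+K)$, for the positions with $|w|<K$.

Let $[A]$ be the set of all $\Theta_T(A)$.

**Lemma 5.1 (Clauses Pay Debts).** *If $|w|<K$, then $\Theta_T(A)\vdash_PA_w$. In particular, $\Theta_T(A)\vdash_PA$.*

*Proof.* We show that $\Theta_T(A)\vdash_P\Box^mQ_{w,m}\to A_w$ whenever $|w|+m\le2K-1$, by induction on $m$. The case $m=0$ is trivial.

For $m>0$, the induction hypothesis and (M) give $\Box^{m-1}Q_{w,m}\to B^w_i$ for each child $wi$. The conjunct of $\Box(\Box^{m-1}Q_{w,m})$ for the clause at $w$ now yields $B^w_0$. The static declaration at $w$ yields $A_w$.

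Finally, the hypothesis $x_w$ is $\Box^KQ_{w,K}$. ∎

**Compound Formulae.** Let $[\top]$ contain only the empty telescope, and put

$$[A\wedge B]=\{(\Delta,\Theta)\mid\Delta\in[A],\ \Theta\in[B]\}\qquad[A\vee B]=[A]\cup[B]$$

$$[\exists y.A]=\{(y@0,\Theta)\mid\Theta\in[A]\}\qquad[\triangleright A]=\{\Theta+1\mid\Theta\in[A]\}.$$

The other two connectives are treated by induction on height. Let $\mathcal D_j$ be the set of frames of the dynamic declarations of rank $j$ in members of $[C]$, where $C\in\mathcal F$ has height $j$. For a formula of height $r$, write $\mathrm{Abs}_r$ for abstraction with $\mathcal D=\mathcal D_0\cup\dots\cup\mathcal D_{r-1}$.

- If $\forall y.A$ has height $r$, put $[\forall y.A]=\bigcup_{\Theta\in[A]}\mathrm{Abs}_r(y@0,\Theta)$.
- If $A\to B$ has height $r$ and $[A]=\{\Delta_1,\dots,\Delta_m\}$, let $[A\to B]$ consist of all concatenations $\Xi_1,\dots,\Xi_m$ with $\Xi_i\in\bigcup_{\Theta\in[B]}\mathrm{Abs}_r(\Delta_i,\Theta)$.

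By induction, ranks in $[A]$ are at most the height of $A$, so Lemma 4.4 applies. All these sets are finite and non-empty, and $[A[t/y]]=[A][t/y]$.

For $C\in\mathcal F$, *every* dynamic declaration of rank $j$ in a member of $[C]$ has its frame in $\mathcal D_j$. If $j$ is the height of $C$, this is the definition. Otherwise the declaration is inherited from a subformula, or it was created from a frame in $\mathcal D_j$ by a Continue move. Thus the condition on frames in Lemma 4.4(2) holds for every $\Gamma\in[C]$.

Call a sequent $A\vdash B$ *valid* if for each $\Gamma\in[A]$ there is $\Theta\in[B]$ with $\Gamma\Vdash\Theta$.

**Lemma 5.2.** *Every sequent in the derivations of (4) is valid.*

*Proof.* Identity, transitivity and the lattice rules follow from Lemmas 4.1 and 4.3.

For $A[t/y]\vdash\exists y.A$, send $y$ to $t$ and continue with the identity instance. For the other existential rule, observe that a parameter behaves exactly like a variable declared with stamp $0$.

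The axioms for $\to$ and $\forall$ follow from Lemma 4.4(1), with the substitution of $t$ for $y$ in the second case. For the rule that introduces $\to$, let $\Gamma\in[C]$. For each $\Delta_i\in[A]$, the premise gives $\Theta\in[B]$ with $\Gamma,\Delta_i\Vdash\Theta$. Lemma 4.4(2) gives $\Gamma\Vdash\Xi_i$ for a suitable $\Xi_i$, and we concatenate these instances. The rule for $\forall$ is treated in the same way, with $y@0$ in place of $\Delta_i$.

Monotonicity of $\triangleright$ is Lemma 4.1(2), and $A\vdash\triangleright A$ is Lemma 4.1(3). The formulae $\triangleright A\wedge\triangleright B$ and $\triangleright(A\wedge B)$ have the same telescopes.

It remains to treat a clause $\kappa$. Its antecedent is represented by

$$\Gamma=\Theta_{T_1}(B_1)+1,\ \dots,\ \Theta_{T_k}(B_k)+1.$$

Let $T$ be the skeleton obtained by truncating the tree with root $\kappa$ and subtrees $T_1,\dots,T_k$. We give an instance of $\Theta_T(B_0)$ in $\Gamma$.

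Send $\vec v_\epsilon$ to the variables $\vec v$ of the clause. The static declaration at the root becomes $B_0\to B_0$. Each declaration at a position $iw$ is supplied by the corresponding declaration at $w$ in $\Theta_{T_i}(B_i)+1$, which has the same stamp.

Only $x_\epsilon$ is left. Each conjunct of $Q_{\epsilon,K}$ is the atom at a position of length $K-1$ in some $T_i$. By Lemma 5.1 it is provable in $\Gamma$. So $\mathsf{direct}(0)$ is the required certificate. ∎

*Proof of Theorem 5.1.* By Lemma 5.2, there is a map $f:[E]\to[E]$ with $\Theta+1\Vdash f(\Theta)$ for all $\Theta$. As $[E]$ is finite and non-empty, $f$ has a periodic point $\Theta$. Let $N$ be a multiple of its period that exceeds all its stamps. Shifting and transitivity give an instance $\sigma$ of $\Theta$ in a copy $\Theta'$ of $\Theta+N$. Since $E$ is closed, $\Theta$ has no parameters, and we replace any parameters in $\sigma$ by closed terms.

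Every stamp of $\Theta'$ exceeds every stamp of $\Theta$. This has three consequences.

- The terms $\sigma(y)$ are closed.
- For each static declaration $S$ of $\Theta$, the formula $S\sigma$ is provable without assumptions.
- For each dynamic declaration $x$ of $\Theta$, the certificate $\sigma(x)$ is direct. By $(\ast)$, the head of a call would belong to $\Theta'$, and its stamp would be too large.

Let $C_x$ be the core of $x$ with $\sigma$ applied. It is a closed plain formula. The third point and (U) give $\Theta'\vdash_PC_x$.

The formula $\Pi\Theta'.C_x$ does not depend on stamps. We instantiate its term variables by the closed terms $\sigma(y)$. The static premises become provable, and the premise for a dynamic declaration $x'$ becomes $\Box C_{x'}$. Hence

$$P\vdash_i\Big(\bigwedge_{x'}\Box C_{x'}\Big)\to C_x\qquad\text{for every }x.$$

Put $C=\bigwedge_xC_x$. Law (M) gives $P\vdash_i\Box C\to C$.

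Validity of $E\vdash G$ gives $\Theta\Vdash\Theta_T(G)$ for some $T$. By Lemmas 4.2 and 5.1, $\Theta\vdash_PG$. The same instantiation gives $P\vdash_i(\bigwedge_x\Box C_x)\to G$, and so $P\vdash_iC\to G$ by (U). Thus $C$ is an invariant, and Lemma 3.1 completes the proof. ∎

The argument also covers a closed query $\exists\vec y.\,G$ with $G$ atomic. In the last paragraph we then obtain $\Theta\vdash_PG[\vec t/\vec y]$ for some terms $\vec t$. Hence a closed instance of $G$ has an invariant, and CLJ proves the query.

## 6 Productive Proofs as Guarded Proofs

To pass from productivity to the later modality, we read types off the unfolding of a proof. This adapts the completeness argument of Kobayashi and Ong (2009) for their intersection type system. We include the proof because we need it in the presence of quantifiers.

**Lemma 6.1.** *If a closed atom $G$ has a productive recursive proof, then $P\vdash_\triangleright G$.*

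*Proof.* By λ-lifting (Johnsson 1985) and η-expansion, we may assume that each erased equation is $F\,x_1\cdots x_k=t$, where $t$ has type $o$ and contains no abstraction. A lifted subterm is closed over its free term variables and hypotheses. This preserves typing and the tree.

Form the *computation tree*. Its root is labelled $F_0$. A node labelled $F\,\vec s$ has the single child $t[\vec s/\vec x]$, and a node labelled $\kappa\,\vec s$ has the children $s_i$. By productivity, each node $c$ has a finite distance $\delta(c)$ to the first node at or below it that begins with a clause name.

A subterm occurrence *surfaces* at a node $c'$ if the label of $c'$ is a copy of that occurrence applied to zero or more arguments. For $c'$ below $c$, put $b(c,c')=1$ if the path from $c$ to $c'$, including $c$ and excluding $c'$, has a node that begins with a clause name. Otherwise put $b(c,c')=0$.

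Let $c$ have the label $h\,s_1\cdots s_k$, and let $\alpha$ be the simple type of $h\,s_1\cdots s_j$. By recursion on $\alpha$, define

$$\theta_\alpha(c)=X_{j+1}(c)\to\dots\to X_k(c)\to o,$$

$$X_i(c)=\{(\theta_{\alpha_i}(c'),\,b(c,c'))\mid s_i\text{ surfaces at }c'\},$$

where $\alpha_i$ is the type of $s_i$. For each $\alpha$ there are finitely many possible values. Write $\theta(c)$ for the case $j=0$. Such a type refines a formula as follows, where $H$ is an atom:

$$H^o=H,\qquad(\forall y.A)^\theta=\forall y.A^\theta,\qquad(A\to B)^{X\to\theta}=\Big(\bigwedge_{(\theta',b)\in X}\triangleright^bA^{\theta'}\Big)\to B^\theta.$$

Fix a node $c$ labelled $F\,\vec s$. Let $M$ be the body of $M_F$, with hypotheses $x_i:A_i$. We identify its subterms with their erased instances in the child of $c$. Let $\Gamma_0$ consist of:

- $\triangleright^bA_i^\theta$, for each $i$ and each $(\theta,b)\in X_i(c)$;
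- $\triangleright^{b(c,c')}A_{F'}^{\theta(c')}$, whenever an occurrence of a name $F'$ in $M$ surfaces at $c'$.

Let $\Gamma_1$ be the same list without the displayed prefixes $\triangleright^b$.

*Claim.* If a subterm $M':A$ of $M$ surfaces at $c'$, then $A^{\theta_{|A|}(c')}$ follows in iFOL$_\triangleright$ from $\Gamma_{b(c,c')}$ and the guarded program.

We use induction on $M'$. For a hypothesis or a name, the formula belongs to the context. For a clause name, every $X_i(c')$ is $\{(o,1)\}$, so the formula is the curried guarded clause. The quantifier rules commute with refinement.

Consider an application $M_1M_2$ with $M_2:A'$. Then $M_1$ surfaces at $c'$, and we must supply $\triangleright^bA'^{\,\theta'}$ for each pair $(\theta',b)$ that its type requires. Such a pair comes from a node $c''$ at which $M_2$ surfaces, and $b(c,c'')=\max(b(c,c'),b)$. If $b=0$, the induction hypothesis suffices. If $b=1$, it derives $A'^{\,\theta'}$ from $\Gamma_1$. Both $\Gamma_0$ and $\Gamma_1$ prove $\triangleright D$ for every $D\in\Gamma_1$, so both prove $\triangleright A'^{\,\theta'}$. This proves the claim.

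Apply the claim to $M$ at the child of $c$, and discharge the hypotheses for the $x_i$. This derives $A_F^{\theta(c)}$ from the formulae $\triangleright^{b(c,c')}A_{F'}^{\theta(c')}$. If $b(c,c')=0$, then $\delta(c')<\delta(c)$.

Let $E$ be the conjunction of the finitely many formulae $A_F^{\theta(c)}$. By induction on $\delta(c)$, each of them follows from $\triangleright E$. The Löb rule gives $E$, whose conjunct for the root is $G$. ∎

**Theorem 6.1 (The three guard conditions agree).** *Let $P$ be a program and $G$ a closed atom, and let formulae quantify over terms of all simple types. The following are equivalent.*

1. *CLJ proves $G$ from $P$.*
2. *$P\vdash_\triangleright G$.*
3. *$G$ has a productive recursive proof.*
4. *$G$ has a recursive proof in Greibach form.*
5. *$G$ has an invariant.*

*Proof.* Lemma 3.1 gives $5\Rightarrow1$ and $5\Rightarrow4$. We noted $4\Rightarrow3$ in Section 2. Lemmas 3.2 and 6.1 give $1\Rightarrow2$ and $3\Rightarrow2$. Theorem 5.1 gives $2\Rightarrow5$. ∎

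When proofs are run as programs, as in type class resolution, the tree matters as well as the goal. To preserve it, we record it in an extra argument of each predicate, as in the realizability transformation of Fu and Komendantskaya (2017).

**Theorem 6.2 (Greibach normal form).** *For every productive recursive proof, there is a recursive proof in Greibach form with the same program, goal and tree.*

*In particular, every tree without undefined nodes that is generated by a higher-order recursion scheme over a finite ranked alphabet is generated by finitely many equations*

$$F\,x_1\cdots x_m=a\,N_1\cdots N_k.$$

*Here $a$ is a terminal, and the $N_i$ are simply typed λ-terms over the $x_j$, the terminals and the nonterminals. The order of the scheme may increase.*

*Proof.* Extend the term language by the base type $o$. Add the clause names and the names $F$ as constants of their erased types, and add the erased equations as conversion rules. This is a simply typed λ-calculus with recursion, so convertible closed terms of type $o$ have the same tree.

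Give each predicate an additional argument of type $o$. For a formula $A$ and a term $t$ of type $|A|$, define

$$p(\vec s)\langle t\rangle=p(\vec s,t),\qquad(\forall y.A)\langle t\rangle=\forall y.\,A\langle t\rangle,\qquad(A\to B)\langle t\rangle=\forall z.\ A\langle z\rangle\to B\langle t\,z\rangle.$$

Let $P^+$ have the clauses

$$\kappa:\ \forall\vec v\,\vec z.\ B_1\langle z_1\rangle\wedge\dots\wedge B_k\langle z_k\rangle\to B_0\langle\kappa\,\vec z\rangle.$$

By induction, a proof term $M:A$ yields a proof term of $A\langle|M|\rangle$ over $P^+$, in which $F$ has the formula $A_F\langle F\rangle$. Its erasure is $|M|$, up to η-expansion of clause names. Since $F$ and $|M_F|$ are convertible, we obtain a productive recursive proof of $G\langle F_0\rangle$. Theorem 6.1, applied in the extended language, gives one in Greibach form.

In this new proof, any closed proof term of an atom $H\langle t\rangle$ reduces to some $\kappa\,\vec s\,\vec t\,N_1\cdots N_k$. Reduction preserves typing. Hence $t$ is convertible to $\kappa\,\vec t$, and each $N_i$ is a closed proof term of an atom whose last argument is $t_i$. By induction on depth, the tree of the new proof is the tree of the term $F_0$, which is the original tree.

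Finally, delete all term variables and subterms whose type ends in $o$, together with their binders and argument places. This preserves substitution and conversion, removes the new constants, and turns $P^+$ into $P$. It does not change the erasure of a proof. We obtain the required proof of $G$.

For the last statement, take one propositional letter $p$. For each terminal $a$ of arity $k$, take a clause named $a$ with head $p$ and $k$ body atoms $p$. The given scheme is then a productive recursive proof of $p$. Apply the first statement and erase. ∎

## 7 Conclusions, Related and Future Work

Komendantskaya et al. (2020) showed that CLJ needs cut. We have shown that cut, with higher-order terms, gives CLJ the full strength of productive recursion on atomic goals. Whenever such a goal has a productive recursive proof, there is a single coinduction hypothesis for theory exploration to find, and checking it takes two intuitionistic proofs.

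The closest earlier result is the translation of coinductive uniform proofs into iFOL$_\triangleright$ by Basold et al. (2019). Theorem 5.1 gives a converse once cut is available. Fu et al. (2016) require the proof terms of Horn lemmas to begin with a clause name. Theorem 6.2 shows that this shape loses nothing if mutually recursive lemmas of arbitrary $(\to,\forall)$-form are admitted. Fu (2017) drops the requirement and checks productivity by erasure into the simply typed λ-calculus with recursion. Our Definition 2.3 follows that approach. Numerical accounts of delay, like our stamps, also appear in graded type systems (Cerda and Dal Lago 2026).

Bertot and Komendantskaya (2008) and Danielsson (2010) make classes of productive definitions guarded in Coq and Agda. They use auxiliary inductive definitions, and they treat functions that inspect their arguments. Our proof terms cannot inspect a derivation. In this smaller setting the transformation always exists, and needs no new data types or predicates.

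For recursion schemes, Broadbent et al. (2021) show that undefined nodes can be replaced by a fresh terminal. Theorem 6.2 applies to every scheme after that replacement. The guarded higher-order schemes of Adámek et al. (2011) are a different notion, since their uninterpreted solutions are infinite λ-terms taken without β-reduction.

Several questions remain open. We do not know whether Theorem 5.1 holds for first-order proofs when cut formulae must also be first-order, or whether a Greibach form can always keep the order of the scheme. Our invariants are also very large, so the construction is not itself a practical exploration method.
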